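# Optimal Generalisation to a Large Test Set: Cold Posteriors and Singular Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\delta$-optimal estimate of Zhu and Rohwer minimises the posterior expected information divergence from the distribution of the test data. For $0<\delta<1$, its prediction for any one test point depends on the number $m$ of test points. We find its limit as $m\to\infty$.

Three general results are proved. (1) For any compactly supported prior, the training likelihood enters asymptotically through its $1/\delta$th power, so that $\delta$ acts as a temperature. (2) For every analytic model, however singular, the limit exists. It is a Bayesian prediction with this cooled likelihood and a new prior. The optimal error has exact asymptotics, governed by a dimension which is piecewise linear in $1/(1-\delta)$. (3) Either the limit is given by a parameterisation invariant cold posterior, or it is carried by degenerate networks which have posterior probability zero.

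The dimension and the transition are computed for linear networks of any depth and widths. For example, let the width be $n\ge2$ and the depth at least $n$. The limit is the cold posterior for $\delta>(n-1)/2n$. For $\delta<(n-1)/2n$ it is the zero network, whatever the training data.

# 1 Introduction

A neural network with weights $w$ assigns a distribution $p_w$ to an input-output pair. A prior $\Pi$ on these distributions and a training set $z$ give a posterior $\Pi_z$. Zhu and Rohwer [ZR95] proposed to judge an estimate $q$ by the posterior mean of

$$D_\delta(p,q)=\frac1{\delta(1-\delta)}\int\left(\delta p+(1-\delta)q-p^\delta q^{1-\delta}\right).\tag{1.1}$$

They showed that the best positive measure is the power mean $\langle p^\delta\rangle_z^{1/\delta}$, and that the best probability is its normalisation. See also [CG99, Ama07].

Their formulas are written for one test point, with the remark that they hold for samples of any size [ZR95, §3]. For $m$ independent test points the ideal estimate is

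$$\widehat p_m=\left(\int (p^{\otimes m})^\delta\,d\Pi_z(p)\right)^{1/\delta}.\tag{1.2}$$

When $\delta=1$ these estimates are marginals of one another. When $0<\delta<1$ this fails in general, even after normalisation. The size of the test set is therefore a fourth ingredient of an evaluation, beside the prior, the divergence and the model. What does the optimal learner predict when the test set is large?

We shall show that it becomes Bayesian again, with the likelihood raised to the power $1/\delta$ and with a different prior $\Omega_\delta$. For regular models the result is an invariant form of the "cold posterior", whose predictive merits have been much discussed [WRV$^+$20, MFFK24]. For neural networks $\Omega_\delta$ can be singular with respect to $\Pi$, and can even be a single point.

The mass of (1.2) determines both the optimal error and Sibson's information of order $\delta$ [Sib69]. Expansions of information measures in regular models go back to [CB90]. Other orders are treated in [LCS$^+$14] and, for finite alphabets and orders above one, in [YAV17]. The estimate (1.2) for orders above one is studied in [BG22], where its dependence on the horizon is noted.

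For singular models, Watanabe's theory [Wat09] expands the marginal likelihood at a fixed true distribution. Here the true distribution is random and almost surely nondegenerate, yet the answer can be decided by neighbourhoods of the singularities which shrink as $m$ grows. We therefore need an expansion which is uniform in the true distribution, and we must integrate a real power of it. The integrability threshold at which the singularities take over is an invariant studied by Glazer, Hendel and Sodin [GHS22]. Our results hold on both sides of that threshold and at the threshold itself.

# 2 Estimates for a Test Set — Basic Concepts

Fix $\delta\in(0,1)$ and put

$$\nu:=1/\delta,\qquad \rho:=\nu-1,\qquad \epsilon:=m^{-1/2}.$$

Let $\psi_p:=2\sqrt p\in L_2$ and $\Delta(p,p'):=\|\psi_p-\psi_{p'}\|$. Throughout, $\mathcal Q$ is a set of positive probability densities which is compact for $\Delta$, and $B(p,t)$ denotes a ball in it. The training likelihood $L(p):=P(z|p)$ is assumed positive and continuous on $\mathcal Q$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $m$.

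For a finite measure $\Pi$ on $\mathcal Q$, define $\widehat p_m$ by (1.2) with $\Pi$ in place of $\Pi_z$, and let

$$M_m(\Pi):=\int\widehat p_m,\qquad q_m:=\widehat p_m/M_m(\Pi).$$

When $\Pi$ is the posterior, $q_m$ is the $\delta$-optimal probability, and the error of $\widehat p_m$ is $(1-M_m)/(1-\delta)$ [ZR95, Theorems 4.1, 6.2]. Sibson's information is $\rho^{-1}\log(1/M_m)$.

Let $E_p$ denote expectation over the test set under $p^{\otimes m}$. Put

$$\Lambda_p(p'):=\left(p'^{\otimes m}/p^{\otimes m}\right)^\delta,\qquad Y_p:=\int\Lambda_p(p')\,d\Pi(p').$$

Then $\widehat p_m=p^{\otimes m}Y_p^\nu$ and $E_pY_p^\rho=\int(p^{\otimes m})^\delta\,\widehat p_m^{\,1-\delta}$. Hence

$$E_pY_p^\nu=M_m,\qquad \int E_pY_p^\rho\,d\Pi(p)=M_m.\tag{2.1}$$

**Definition 2.1 (Effective measure)** The effective measure of $\Pi$ for $m$ test points is the probability $d\Pi_m(p):=M_m^{-1}\,E_pY_p^\rho\,d\Pi(p)$.

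By Hölder's inequality, for any measurable $E\subseteq\mathcal Q$,

$$\Pi_m(E)\le\left(M_m(\Pi|_E)/M_m(\Pi)\right)^\delta.\tag{2.2}$$

Fix $\kappa$ with $\max(1,\rho)<\kappa<\nu$. The following bounds are analogous to those of Haussler and Opper [HO97] for mutual information. Norms of random variables are taken under $E_p$.

**Lemma 2.1** *There are $c,C,t_0>0$ such that*

$$\|\Lambda_p(p')\|_\kappa\le e^{-cm\Delta(p,p')^2},\tag{2.3}$$

*and, for $t\le t_0$,*

$$e^{-Cmt^2}\,\Pi(B(p,t))^\rho\le E_pY_p^\rho\le\left(\int e^{-cm\Delta(p,p')^2}d\Pi(p')\right)^\rho.\tag{2.4}$$

*If $\Pi$ is a probability, then $0\le\log(1/M_m)=o(m)$.*

***Proof:*** For $0<\alpha<1$, the ratio of $\alpha x+1-\alpha-x^\alpha$ to $(\sqrt x-1)^2$ lies between positive constants. So $1-\int p'^\alpha p^{1-\alpha}\asymp\Delta^2$. For $0<s<\nu$ we have

$$\|\Lambda_p(p')\|_s=\left(\int p'^{\delta s}p^{1-\delta s}\right)^{m/s}.$$

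Taking $s=\kappa$ gives (2.3), and Minkowski's inequality gives the upper bound in (2.4). For the lower bound take $s=\min(1,\rho)$, use $E_pY_p^\rho\ge\|Y_p\|_s^\rho$, and apply the reversed Minkowski inequality.

Finally, for every small $t$ some set $E$ of diameter less than $t$ has positive mass. Then $1\ge M_m\ge e^{-Cmt^2}\Pi(E)^\nu$. □

Call $\mu:\mathcal Q\to\mathbb R^N$ a *coordinate map* if $|\mu(p)-\mu(p')|\asymp\Delta(p,p')$. Given such a map, define

$$V(p,\epsilon):=\int\left(1+\Delta(p,p')^2/\epsilon^2\right)^{-N}d\Pi(p'),\qquad S_\epsilon(\Pi):=\sum_Q\Pi(\mu^{-1}Q)^\nu,\tag{2.5}$$

where $Q$ runs over a grid of cubes of side $\epsilon$.

**Lemma 2.2** *For large $m$, uniformly in $\Pi$ and $p$, we have $E_pY_p^\rho\lesssim V(p,\epsilon)^\rho$ and*

$$M_m(\Pi)\asymp\int V^\rho\,d\Pi\asymp S_\epsilon(\Pi).$$

***Proof:*** Inequality (2.4), with $t$ a multiple of $\epsilon$, gives the first claim and $S_\epsilon\lesssim M_m\lesssim\int V^\rho d\Pi$. Let $v$ be the array of cube masses, and let $k(j):=(1+|j|^2)^{-N}$, which is summable on $\mathbb Z^N$. The inequalities of Hölder and Young give

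$$\int V^\rho d\Pi\lesssim\sum v\,(k*v)^\rho\le\|v\|_\nu\|k*v\|_\nu^\rho\lesssim\|v\|_\nu^\nu=S_\epsilon.\qquad\square$$

The decay of $M_m$ thus measures the generalised dimension of order $1/\delta$ of $\Pi$, in the sense of [HP83].

# 3 A Large Test Set Cools the Likelihood

This section assumes neither smoothness nor finite dimension. Write $q_m^{(k)}$ for the marginal of $q_m$ on $k$ test points, and $\|\cdot\|_{TV}$ for the largest difference in the probability of an event. The first proof uses Csiszár's entropy argument for conditional limits [Csi84].

**Theorem 3.1 (Mixture Theorem)** *Let $\Pi$ be a probability and let $k$ be fixed. Then*

$$\left\|q_m^{(k)}-\int p^{\otimes k}\,d\Pi_m\right\|_{TV}^2\le\frac{\log(1/M_m)}{2\lfloor m/k\rfloor}\longrightarrow0.\tag{3.1}$$

***Proof:*** Let $P$ be the joint law $d\Pi(p)\,p^{\otimes m}$, and let $R$ have density $Y_p^\rho/M_m$ with respect to $P$. The two marginals of $R$ are $\Pi_m$ and $q_m$. By (2.1), $E_RY_p=1$. Jensen's inequality therefore bounds the Kullback-Leibler divergence:

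$$K(R,P)=\rho E_R\log Y_p+\log(1/M_m)\le\log(1/M_m).$$

Let $R_p$ be the law of the test set given $p$ under $R$. The chain rule gives $\int K(R_p,p^{\otimes m})\,d\Pi_m\le K(R,P)$. Divergence from a product measure is superadditive over blocks, and $R_p$ is exchangeable. Hence

$$K(R_p,p^{\otimes m})\ge\lfloor m/k\rfloor\,K(R_p^{(k)},p^{\otimes k}).$$

Since $q_m^{(k)}=\int R_p^{(k)}d\Pi_m$, convexity and Pinsker's inequality give the bound. It tends to zero by Lemma 2.1. □

**Theorem 3.2 (Cooling Theorem)** *Let $\Pi$ be the prior. The effective measure of the posterior satisfies*

$$\left\|(\Pi_z)_m-\frac{L^\nu\,\Pi_m}{\int L^\nu d\Pi_m}\right\|_{TV}\to0,\qquad M_m(\Pi_z)\sim M_m(\Pi)\,\frac{\int L^\nu d\Pi_m}{(\int L\,d\Pi)^\nu}.\tag{3.2}$$

***Proof:*** Let $Y_p^L:=\int\Lambda_p(p')L(p')\,d\Pi(p')$. Given $\eta>0$, choose $t$ so that $|L(p')-L(p)|\le\eta$ whenever $\Delta(p,p')\le t$. Let $Y_p'$ be the part of $Y_p$ coming from $\Delta(p,p')>t$. Then

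$$|Y_p^L-L(p)Y_p|\le\eta Y_p+CY_p',\qquad\|Y_p'\|_\kappa\le e^{-cmt^2}.$$

Where $Y_p'\le\eta Y_p$, the quantities $(Y_p^L)^\rho$ and $L(p)^\rho Y_p^\rho$ differ by $O(\eta)Y_p^\rho$. Elsewhere both are $O((Y_p'/\eta)^\rho)$. Therefore

$$\int\left|L\,E_p(Y_p^L)^\rho-L^\nu E_pY_p^\rho\right|d\Pi\le C\eta M_m(\Pi)+C\eta^{-\rho}e^{-c\rho mt^2}.$$

The last term is $o(M_m)$ by Lemma 2.1, and $\eta$ is arbitrary. Both claims follow on normalising, since $L$ is bounded below and $M_m$ is homogeneous of degree $\nu$. □

It remains to decide whether the effective prior $\Pi_m$ converges, and to what.

# 4 Analytic Models — A Uniform Gaussian Approximation

**Definition 4.1 (Analytic model)** Let $W=[-R,R]^d$. A model $\mathcal Q=\{p_w:w\in W\}$ is analytic if $w\mapsto\psi_w:=2\sqrt{p_w}\in L_2$ is nonconstant and real analytic near $W$, and the prior is the image of a density $\pi(w)$ which is positive and analytic near $W$.

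This covers networks of any architecture with analytic activations, bounded inputs, and Gaussian or softmax outputs. Nothing is assumed about identifiability or the rank of the Fisher matrix.

**Lemma 4.1** *In an analytic model, for each $\eta>0$ there is an orthogonal projection $P$ of finite rank such that*

$$\|(1-P)(\psi_w-\psi_{w'})\|\le\eta\,\|\psi_w-\psi_{w'}\|,\qquad w,w'\in W.$$

***Proof:*** We use Cartan's division theorem with bounds [GR65, §II.D]. Let $f_1,\dots,f_k$ be holomorphic on a neighbourhood $U$ of a point. Then there are a smaller neighbourhood and a constant $C$ with the following property. Every bounded holomorphic $f$ on $U$ whose germ lies in the ideal $(f_1,\dots,f_k)$ equals $\sum a_if_i$ on the smaller neighbourhood, with $|a_i|\le C\sup_U|f|$.

Near any point of $W\times W$, the map $F(w,w'):=\psi_w-\psi_{w'}$ extends holomorphically to a complex neighbourhood $U$ with $F(U)$ relatively compact. The ring of germs is Noetherian, so finitely many of the functions $\langle F,g\rangle$, $g\in L_2$, generate the ideal of all of them. Apply the theorem to $f=\langle F,(1-P)g\rangle$ and take the supremum over $\|g\|=1$. On a smaller neighbourhood this gives

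$$\|(1-P)F\|\le C\,\|F\|\,\sup_U\|(1-P)F\|.$$

Neither $C$ nor the neighbourhood depends on $P$. Finitely many such neighbourhoods cover $W\times W$. By relative compactness, one $P$ makes all the suprema as small as we wish. □

Taking $\eta=1/2$ gives an analytic coordinate map $\mu=P\psi$, which we now fix. Letting $\eta$ vary shows that the unit vectors in the directions $\psi_w-\psi_{w'}$ form a totally bounded set. The closed cone $\mathcal C$ over them is therefore locally compact. Let $\overline{\mathcal C}=\mathcal C\cup\{\infty\}$ be its compactification, and let $\mathcal M$ be the compact space of probabilities on $\overline{\mathcal C}$.

We describe the prior, as seen from $w$ at scale $\epsilon$, by the number $V(w,\epsilon):=V(p_w,\epsilon)$ and a shape $\eta_{w,\epsilon}\in\mathcal M$. The shape is the law of

$$h:=(\psi_{w'}-\psi_w)/\epsilon\quad\text{when $w'$ has density}\quad(1+\|h\|^2)^{-N}\pi(w')/V(w,\epsilon).\tag{4.1}$$

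Let $\mathbb G$ be the centred Gaussian process on $L_2$ with covariance $\langle h,h'\rangle$. Put

$$X(h):=(1+\|h\|^2)^Ne^{\delta\mathbb G(h)-\delta\|h\|^2/2},\qquad\Phi(\eta):=E\left(\int X\,d\eta\right)^\rho.$$

Since $\delta\kappa<1$, setting $X(\infty):=0$ makes $X$ a continuous map from $\overline{\mathcal C}$ to $L_\kappa$. So $\Phi$ is continuous on $\mathcal M$.

**Lemma 4.2** *Uniformly in $w\in W$, with $p=p_w$,*

$$E_pY_p^\rho=V(w,\epsilon)^\rho\left(\Phi(\eta_{w,\epsilon})+o(1)\right).\tag{4.2}$$

***Proof:*** By compactness it suffices to consider sequences along which $w_m\to w$ and $\eta_m:=\eta_{w_m,\epsilon}\to\eta$. Write $p_m:=p_{w_m}$. For $h=(\psi_{p'}-\psi_{p_m})/\epsilon$ put $X_m(h):=(1+\|h\|^2)^N\Lambda_{p_m}(p')$. Then $Y_{p_m}/V=\int X_m\,d\eta_m$, and (2.3) gives

$$\|X_m(h)\|_\kappa\le(1+\|h\|^2)^Ne^{-c\|h\|^2}.\tag{4.3}$$

In particular, $X_m(h_m)\to0$ in probability if $h_m\to\infty$.

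Suppose instead that $h_m\to h\in\mathcal C$. Put $g_m:=h_m/\sqrt{p_m}$, so that $\sqrt{p'/p_m}=1+\epsilon g_m/2$. Under $p_m$, the variable $g_m$ has mean $-\epsilon\|h_m\|^2/4$ and second moment $\|h_m\|^2$. For each $t>0$,

$$\int h_m^2\,\mathbf 1\{|h_m|>t\sqrt{mp_m}\}\to0,$$

because $h_m$ and $\sqrt{p_m}$ converge in $L_2$ and $p_w>0$. This is Lindeberg's condition. Le Cam's expansion, with sums over the test points, now gives

$$2\sum\log(1+\epsilon g_m/2)=\epsilon\sum g_m-\frac{\epsilon^2}4\sum g_m^2+o_P(1)\ \Longrightarrow\ \mathbb G(h)-\|h\|^2/2.$$

The central limit theorem applies jointly to finitely many such sequences. Thus $X_m(h_m)\Rightarrow X(h)$ jointly along any finite family of sequences converging in $\overline{\mathcal C}$.

Draw $h^1,\dots,h^n$ independently from $\eta_m$, independently of the test set. For fixed $n$, the average $n^{-1}\sum X_m(h^j)$ converges in law to the corresponding average for $X$ and $\eta$. To see this, couple the $h^j$ so that they converge almost surely and use the previous paragraph.

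Truncation at level $A$ and (4.3) show that the $L_1$ distance between this average and $\int X_m\,d\eta_m$ is at most $An^{-1/2}+CA^{1-\kappa}$, uniformly in $m$. The same holds for $X$ and $\eta$. Hence $\int X_m\,d\eta_m\Rightarrow\int X\,d\eta$. These variables are bounded in $L_\kappa$ and $\kappa>\rho$, so their $\rho$th moments converge. □

# 5 The Limit of the Optimal Estimate

**Theorem 5.1 (Limit Theorem)** *Let the model be analytic and let $0<\delta<1$. There are a probability $\Omega_\delta$ on $\mathcal Q$ and constants $C>0$, $d_\delta$ and $\theta$, none depending on the training data, with the following properties.*

1. *For every training set and every $k$, the $\delta$-optimal estimate satisfies*
$$q_m^{(k)}\longrightarrow\frac{\int p^{\otimes k}\,L(p)^{1/\delta}\,d\Omega_\delta(p)}{\int L(p)^{1/\delta}\,d\Omega_\delta(p)}\quad\text{in total variation.}\tag{5.1}$$

2. *The mass of the ideal estimate satisfies*
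$$M_m(\Pi_z)\sim C\,\frac{\int L^{1/\delta}d\Omega_\delta}{(\int L\,d\Pi)^{1/\delta}}\;m^{-\rho d_\delta/2}(\log m)^\theta.\tag{5.2}$$

3. *The dimension $d_\delta$ is the minimum of finitely many affine functions of $1/(1-\delta)$ with rational coefficients. The exponent $\theta$ has the form $i+j\rho$ with integers $i,j\ge0$.*

***Proof:*** Put $T:=\log(1/\epsilon)$. Proposition A.1 provides exponents $a$ and $\theta$ such that

$$\epsilon^{-a}T^{-\theta}\int_WG(w,\eta_{w,\epsilon})\,V(w,\epsilon)^\rho\,\pi(w)\,dw$$

converges for every continuous $G$ on $W\times\mathcal M$, with a positive limit when $G=1$.

Take $G(w,\eta)=\chi(p_w)\Phi(\eta)$, with $\chi$ continuous on $\mathcal Q$. By Lemma 4.2,

$$\epsilon^{-a}T^{-\theta}M_m(\Pi)\int\chi\,d\Pi_m$$

converges. For $\chi=1$ the limit is positive, by Lemma 2.2. Therefore $\Pi_m$ converges weakly to a probability $\Omega_\delta$, and $M_m(\Pi)\sim Cm^{-a/2}(\log m)^\theta$.

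Theorem 3.2 now gives (5.2) with $d_\delta:=a/\rho$. It also shows that $(\Pi_z)_m$ converges weakly to the normalisation of $L^\nu\Omega_\delta$. The map $p\mapsto p^{\otimes k}$ is continuous from the compact set $\mathcal Q$ into $L_1$, so its integrals converge in norm. Theorem 3.1 then gives (5.1).

The last statement follows from the form of the exponents in Proposition A.1 and the identity $1/\rho=1/(1-\delta)-1$. □

Equivalently, Sibson's information between the weights and $m$ observations is

$$\frac{d_\delta}2\log m-\frac\theta\rho\log\log m+\text{const}+o(1)$$

in every analytic model and for every order in $(0,1)$.

# 6 Cold Posterior or Collapse

Let $d_0$ be the largest rank of the Fisher matrix $g_{ij}=\langle\partial_i\psi,\partial_j\psi\rangle$ on $W$. Let

$$\Sigma:=\{p_w:\operatorname{rank}g(w)<d_0\},$$

the compact set of degenerate networks. Let $\mathcal J$ be the $d_0$-dimensional Hausdorff measure on $(\mathcal Q,\Delta)$, which is the unnormalised Jeffreys prior.

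Sard's theorem gives $\mathcal J(\Sigma)=0$. Almost every $w$ has rank $d_0$, so the rank theorem shows that $\Pi$ has a density $\phi$ with respect to $\mathcal J$. In particular $\Pi_z(\Sigma)=0$.

The image $\mu(\mathcal Q)$ is a compact subanalytic set of dimension $d_0$. Such a set is a $d_0$-dimensional manifold outside a subset of smaller dimension [BM88], and its volume in any ball of radius $t$ is $O(t^{d_0})$ [YC04]. Thus

$$\mathcal J(B(p,t))\lesssim t^{d_0}.\tag{6.1}$$

Also $\mathcal Q$ is a $d_0$-dimensional submanifold of $L_2$ near $\Pi$-almost every point. A chart is given by a slice of $W$ transverse to the fibre of $\mu$.

**Theorem 6.1 (Dichotomy)** *Let the model be analytic.*

1. *If $\int\phi^{1/\delta}d\mathcal J<\infty$, then $d\Omega_\delta\propto\phi^{1/\delta}d\mathcal J$, and*
$$M_m(\Pi)\sim(2\pi/m)^{\rho d_0/2}\,\delta^{-\nu d_0/2}\int\phi^{1/\delta}d\mathcal J.$$

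2. *Otherwise $m^{\rho d_0/2}M_m(\Pi)\to\infty$ and $\Omega_\delta(\Sigma)=1$.*

***Proof:*** Let $p=p_w$ be a manifold point which is a Lebesgue point of $\phi$, with $\phi(p)>0$. This holds $\Pi$-almost everywhere. Since $2N>d_0$, the measures $\epsilon^{-d_0}V\eta_{w,\epsilon}$ converge to $\phi(p)(1+\|h\|^2)^{-N}dh$ on the tangent space. Let $\zeta$ be a standard normal vector in $\mathbb R^{d_0}$. Lemma 4.2 gives

$$\epsilon^{-\rho d_0}E_pY_p^\rho\to\phi(p)^\rho\,E\left[(2\pi/\delta)^{d_0/2}e^{\delta|\zeta|^2/2}\right]^\rho=(2\pi)^{\rho d_0/2}\delta^{-\nu d_0/2}\phi(p)^\rho.\tag{6.2}$$

1. Write $\epsilon^{-d_0}V=K_\epsilon\phi$, where $K_\epsilon$ is an integral operator with a symmetric kernel. By (6.1) it is bounded on $L_\infty(\mathcal J)$ and $L_1(\mathcal J)$, hence on $L_\nu(\mathcal J)$, uniformly in $\epsilon$. Split $\phi=\phi_1+\phi_2$ into nonnegative parts, with $\phi_1$ bounded and $\|\phi_2\|_\nu$ small. Then $K_\epsilon\phi_1$ is bounded, and
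$$\int(K_\epsilon\phi_2)^\rho\phi\,d\mathcal J\lesssim\|\phi_2\|_\nu^\rho\|\phi\|_\nu.$$
By Lemma 2.2, the left side of (6.2) is therefore uniformly integrable under $\Pi$. So (6.2) holds in $L_1(\Pi)$, which proves both claims.

2. Fatou's lemma and (6.2) give $\epsilon^{-\rho d_0}M_m\to\infty$. Let $E$ be compact and disjoint from $\Sigma$. The rank theorem and compactness give $\Pi(B(p,t))\lesssim t^{d_0}$ uniformly for $p\in E$. So $V\lesssim\epsilon^{d_0}$ on $E$, and $\Pi_m(E)\lesssim\epsilon^{\rho d_0}/M_m\to0$. Every point outside $\Sigma$ has such an $E$ as a neighbourhood.

This proves the theorem. □

Since $\mathcal J$ is finite, the first case persists as $\delta$ increases. The two cases are separated by a critical value $\delta_c$, which does not depend on the training data.

**Example 6.1** Suppose the model is identifiable and $g$ is everywhere nonsingular. The first case holds for every $\delta$, and the limit (5.1) averages over the weights with density proportional to

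$$P(w|z)^{1/\delta}\,\big(\det g(w)\big)^{(1-1/\delta)/2}.\tag{6.3}$$

The first factor is the cold posterior at temperature $\delta$. The second makes it invariant under reparameterisation. For the Gaussian location family, (6.3) multiplies the posterior variance by $\delta$, in agreement with [ZR95, Example 4.2].

The integral criterion in the next corollary is the analogue of the equidimensional case of [GHS22, Theorem 1.1].

**Corollary 6.2** *If $d_0=d$, the first case of Theorem 6.1 holds exactly when $\int_W(\det g)^{-\rho/2}dw<\infty$. If in addition some hidden unit has $n$ incoming parameters and $o$ outgoing weights, then $\Omega_\delta(\Sigma)=1$ for all $\delta\le n/(n+o)$.*

***Proof:*** Put $J:=\sqrt{\det g}$. By the area formula, $\phi(p)=\sum_{p_w=p}\pi(w)/J(w)$ off $\Sigma$. The number of terms is bounded, by subanalyticity. Hence

$$\int\phi^\nu d\mathcal J\asymp\int(\pi/J)^\nu J\,dw\asymp\int J^{-\rho}dw.$$

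Let $a\in\mathbb R^o$ be the outgoing weights of the unit. The derivative of $\psi$ in each incoming parameter is $O(|a|)$, so $J\lesssim|a|^n$. The integral diverges when $n\rho\ge o$. □

**Example 6.2** Consider a fully connected tanh network of any depth, with biases and Gaussian output noise. Assume that the support of the inputs has nonempty interior. Grohs and Trödler [GT26, Theorem 1.3] show that the parameter derivatives are linearly independent except when a hidden unit is redundant. This means that its incoming weights vanish, or its outgoing weights vanish, or it duplicates another unit in its layer up to sign. In particular $d_0=d$.

Suppose there is one output, and each unit of the last hidden layer has $n$ incoming parameters. For every $\delta\le n/(n+1)$, which includes the Hellinger value $1/2$, the limit (5.1) uses only networks with a redundant unit. This holds whatever the training set.

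# 7 Exact Solution for Linear Networks

Consider $K$ layers with widths $n_0,\dots,n_K$ and weight matrices $A_l\in\mathbb R^{n_l\times n_{l-1}}$. Put $X_l:=A_l\cdots A_1$ and $X:=X_K$. The output is $Xx$ plus standard Gaussian noise, where the input $x$ is bounded and has a nonsingular second moment. Then $X$ itself is a coordinate map.

For $0\le r\le\bar r:=\min_ln_l$, define

$$e(r):=r(n_0+n_K-r),\qquad c(r):=\min\sum_{l=1}^K(n_l-r_l)(r_{l-1}-r_l).\tag{7.1}$$

The minimum is over integers $n_0=r_0\ge r_1\ge\dots\ge r_K=r$ with $r_l\le n_l$. The matrices of rank $r$ form a manifold of dimension $e(r)$. The weights with $\operatorname{rank}X_l=r_l$ for all $l$ form a manifold whose codimension is the sum in (7.1), as one sees by adding one layer at a time. Note that $c(\bar r)=0$ and $d_0=e(\bar r)$.

The learning coefficient at a true matrix of rank $r$ is known to be $(e(r)+c(r))/2$ [AW05, Aoy24, LR24]. We need estimates involving all the singular values at once. Estimate (7.3) below has a counterpart for products of complex Gaussian matrices in [YB07].

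**Theorem 7.1 (Rank selection)** *Put $f(r):=e(r)+c(r)/(1-\delta)$. Then*

$$d_\delta=\min_{0\le r\le\bar r}f(r).\tag{7.2}$$

*The measure $\Omega_\delta$ is carried by matrices whose rank is at most the largest minimiser. If $\bar r$ is the only minimiser, the first case of Theorem 6.1 holds.*

***Proof:*** By Lemma 2.2 it suffices to estimate $S_\epsilon$ for Lebesgue measure, with $\epsilon=2^{-T}$ and $T$ an integer. By homogeneity we may assume that $\|A_l\|\le1/4$ on $W$.

*Lower bound.* A manifold attaining $c(r)$ is invariant under scaling, so it meets the interior of $W$. Its $\epsilon$-neighbourhood in $W$ has volume $\gtrsim\epsilon^{c(r)}$ and is mapped into $O(\epsilon^{-e(r)})$ cubes. Hölder's inequality gives

$$S_\epsilon\gtrsim\epsilon^{\nu c(r)+\rho e(r)}=\epsilon^{\rho f(r)}.$$

*Volume of a profile.* Work on the larger set where all $\|A_l\|\le1$. For $1\le t\le T$, let $r_l(t)$ be the number of singular values of $X_l$ exceeding $2^{-t}$, with $X_0$ the identity. For each $t$ these numbers satisfy the constraints in (7.1). Call $r(\cdot):=r_K(\cdot)$ the profile, and let $T_0:=1+\#\{t:r(t)<\bar r\}$. We claim that the weights with a given profile have volume at most

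$$CT_0^C\,2^{-\sum_tc(r(t))}.\tag{7.3}$$

Fix $X_{l-1}$, with singular values $\alpha_j$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $X_l$ are, apart from zeros, those of the matrix with columns $\alpha_jg_j$. Here the $g_j$ are the columns of $A_l$ in a suitable orthonormal basis. For an upper bound we may treat them as independent and uniform in the unit ball.

Apply Gram-Schmidt, always choosing next the column farthest from the span of those already chosen. The $i$th such distance is at most $C\sigma_i$. Indeed, the leading $i\times i$ triangular factor is the diagonal matrix of these decreasing distances, times a unit triangular matrix with entries bounded by one.

There are boundedly many orders of the columns. Fix one and number the columns accordingly. In an orthonormal basis adapted to the first $j-1$ columns, the $i$th coordinate of $\alpha_jg_j$ is at most $C\sigma_{\min(i,j)}$ in modulus.

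Prescribe $r_l(t)$ for $t<T_0$. Let $N_{ij}$ count the $t<T_0$ for which both $\min(i,j)>r_l(t)$ and $\alpha_j>2^{-t}$. The $i$th coordinate of $g_j$ must then be $O(2^{-N_{ij}})$. Integrating over the columns successively bounds the probability by $C2^{-\sum N_{ij}}$. Each $t$ is counted for at least $(n_l-r_l(t))(r_{l-1}(t)-r_l(t))$ pairs $(i,j)$.

Multiply over the layers and sum over the monotone sequences $r_l(t)$, $t<T_0$, of which there are at most $CT_0^C$. This proves (7.3).

*Volume in one cube.* We next show that the weights with a given profile and with $X$ in a given cube $Q$ have volume at most

$$CT_0^C\,2^{-\sum_t[c(r(t))+e(r(t))]}.\tag{7.4}$$

Let $g$ and $g'$ be independent square matrices of sizes $n_K$ and $n_0$, uniform within operator distance $1/2$ of the identity. For a fixed $X$ with singular values $\sigma_i$,

$$\Pr(gXg'\in Q)\lesssim\prod_{i\le n_K,\ j\le n_0}\min\left(1,\epsilon/\sigma_{\min(i,j)}\right).\tag{7.5}$$

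To see this, fix a pair $(g_0,g_0')$ in the event, and put $u:=g_0^{-1}g$ and $v:=g_0'g'^{-1}$. The pair $(u,v)$ has a bounded density on a bounded set, and on the event $uX-Xv=O(\epsilon)$. In the singular bases of $X$ this reads $u_{ij}\sigma_j-\sigma_iv_{ij}=O(\epsilon)$, with out-of-range terms omitted. These constraints involve disjoint variables, which proves (7.5).

The right side of (7.5) is $\asymp2^{-\sum_te(r(t))}$, where $r(\cdot)$ is the profile of $X$. The substitution $A_K\mapsto g^{-1}A_K$, $A_1\mapsto A_1g'^{-1}$ maps $W$ into the larger set. It changes volume by a bounded factor, and changes the profile at boundedly many $t$. Make this substitution, average over $(g,g')$, and use (7.3) and (7.5). The result is (7.4).

*Summation.* The contribution of one profile to $S_\epsilon$ is at most (7.3) times the $\rho$th power of (7.4), that is,

$$CT_0^C\,2^{-\rho\sum_tf(r(t))}.$$

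The functional $S_\epsilon^\delta$ is subadditive in the measure, and at most $CT_0^C$ profiles have a given $T_0$. Hence $S_\epsilon\lesssim T^C\epsilon^{\rho\min f}$. With the lower bound this proves (7.2).

Let $r^*$ be the largest minimiser. On the set $\{\sigma_{r^*+1}(X)>s\}$, with $s>0$ fixed, we have $r(t)>r^*$ for all but boundedly many $t$. The bound for this set is therefore smaller by a positive power of $\epsilon$. By (2.2), its $\Pi_m$-measure tends to zero.

Finally, suppose that $\bar r$ is the only minimiser. Then $\sum_tf(r(t))\ge Td_0+\eta(T_0-1)$ for some $\eta>0$. The sum over $T_0$ converges, so $S_\epsilon\lesssim\epsilon^{\rho d_0}$. This excludes the second case of Theorem 6.1. □

**Example 7.1** Let all widths equal $n$, and put $j:=\min(n,K)$ and $k:=n-r$. Let $k_l:=r_{l-1}-r_l$, so that $\sum k_l=k$. The sum in (7.1) equals $(k^2+\sum k_l^2)/2$. Thus

$$e(r)=n^2-k^2,\qquad c(r)\ge\frac{j+1}{2j}\,k^2,$$

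with equality for $k=j$, and for $k=n$ when $j$ divides $n$. It follows that

$$\delta_c=\frac{j-1}{2j}.\tag{7.6}$$

Above $\delta_c$ the limit is given by the cold posterior. Below $\delta_c$, if $j$ divides $n$, the only minimiser is $r=0$. The optimal prediction then converges to pure noise for every training set. This already happens for the product of two $2\times2$ matrices when $\delta<1/4$.

**Example 7.2** Let $K=2$, $n_1\le n_0$ and $n_2\ge n_0+n_1$. Then $c(r)=(n_0-r)(n_1-r)$. The minimiser passes through every rank as $\delta$ increases, moving from $r$ to $r+1$ at

$$\delta=\frac{n_2-n_1}{n_0+n_2-2r-1},\qquad r=0,\dots,n_1-1.$$

So the number of linear pieces in Theorem 5.1 can be arbitrarily large.

# 8 Summary and Conclusions

For $0<\delta<1$, an optimal learning rule is not specified until the size of the test set is given. For a large test set we have found the following.

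- The $\delta$-optimal estimate behaves as a Bayesian mixture whose likelihood is raised to the power $1/\delta$.
- In every analytic model the prior of this mixture converges, and the mass of the ideal estimate is asymptotic to a constant times $m^{-\rho d_\delta/2}(\log m)^\theta$.
- Above a critical $\delta$, the limit is the posterior cooled relative to the Jeffreys prior. Below it, the limit is carried by degenerate networks.
- In linear networks, $\delta$ and the architecture impose a bound on the limiting rank which no training set can lift.

These statements keep the training set fixed while $m$ grows. They do not say that a cold or collapsed estimate is better for a small test set, and we have not studied the regime in which both sizes grow. For nonlinear networks in the collapsed phase, we have proved that $\Omega_\delta$ exists and is carried by $\Sigma$, but have not computed it.

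# A Powers of Subanalytic Integrals

Here "subanalytic" means globally subanalytic. Besides the usual closure and uniform finiteness properties of this class, we use two theorems.

**Integration** [CLR00]. The integral of a bounded subanalytic function over some of its variables, ranging in a box, is a polynomial in subanalytic functions of the remaining variables and in logarithms of positive such functions.

**Rectilinearisation** [CM13, Theorem 1.5, without parameters and followed by a power substitution]. Let finitely many subanalytic functions be given on a subanalytic set in $\mathbb R^n$. Up to a null set, that set is a finite disjoint union of analytic diffeomorphic images of sets $B\times(0,1)^k$, with $B\subset\mathbb R^{n-k}$ bounded and open. In the coordinates $(x,y)$ of each such chart, the Jacobian and each given function is zero or has the form $\pm y^\beta u(x,y)$. Here $\beta\in\mathbb Z^k$, and the *unit* $u$ is positive and analytic near $\overline B\times[0,1]^k$.

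**Proposition A.1** *Let the model be analytic and put $T=\log(1/\epsilon)$. For $G$ continuous on $W\times\mathcal M$, let*

$$I_G(T):=\int_WG(w,\eta_{w,\epsilon})\,V(w,\epsilon)^\rho\,\pi(w)\,dw.$$

*There are $a$ and $\theta$ such that $e^{aT}T^{-\theta}I_G(T)$ converges for every $G$, with a positive limit for $G=1$. The exponent $a$ is the minimum of finitely many affine functions of $\rho$ with rational coefficients, and $\theta=i+j\rho$ with integers $i,j\ge0$.*

***Proof:***

*1. Reduction.* The functions $1/(1+\|h\|^2)$ and $\langle h,g\rangle/(1+\|h\|^2)$, $g\in L_2$, separate the points of $\overline{\mathcal C}$. Let $\chi_1,\dots,\chi_n$ be monomials in them, scaled so that $|\chi_i|\le1$. By two applications of the Stone-Weierstrass theorem, polynomials in $w$ and such integrals $\int\chi_i\,d\eta$ are dense in $C(W\times\mathcal M)$.

It therefore suffices to treat such a polynomial $G$, and after adding a constant we may assume $G\ge1$. We shall prove that $I_G\sim Ce^{-aT}T^\theta$ for some $C>0$, $a$ and $\theta$. Since $I_G\asymp I_1$, the exponents cannot depend on $G$.

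Put $V_0:=V$ and $V_i:=V\int\chi_i\,d\eta_{w,\epsilon}$. By (4.1), each $V_i$ is the integral over $w'$ of a bounded subanalytic function of $(w,\epsilon,w')$. We have $|V_i|\le V$, and differentiation gives $|\partial V_i/\partial T|\le CV$. So $\log I_G$ is Lipschitz in $T$. It is therefore enough to prove, for each fixed $\tau>0$, that

$$\int_T^{T+\tau}e^{at}I_G(t)\,dt\sim C\tau T^\theta,\tag{A.1}$$

with $C$ independent of $\tau$.

*2. A subanalytic approximation to $V$.* Let $f(x,s)\ge0$ be bounded and subanalytic, with $s$ in a bounded interval. Define

$$f^*(x):=\sup_I|I|\inf_{s\in I}f(x,s),$$

where $I$ ranges over subintervals. This is bounded and subanalytic, and $f^*\le\int f\,ds$. The set $\{s:f(x,s)>\lambda\}$ has boundedly many components, each of length at most $f^*/\lambda$. Integrating over $\lambda$, and treating $\lambda\le\epsilon^{2N}$ separately, gives

$$\int f\,ds\lesssim\epsilon^{2N}+Tf^*,\qquad\epsilon<1/2.$$

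Apply this to the $d$ integrations defining $V$, one after another, and add $\epsilon^{2N}$ to the resulting function. Since $V\gtrsim\epsilon^{2N}$, we obtain a positive subanalytic function $v(w,\epsilon)$ with

$$v\lesssim V\lesssim vT^d.\tag{A.2}$$

*3. Normal form.* Express the $V_i$ by the integration theorem. On $W\times(0,1/2)$, rectilinearise all the subanalytic functions that occur, together with $v$, $\epsilon$ and the coordinates of $w$. In each chart put $\xi_j:=\log(1/y_j)$. Up to units,

$$\epsilon=y^\alpha,\qquad v=y^\gamma,\qquad dw\,dT=y^\lambda\,dx\,d\xi.$$

Boundedness gives $\alpha_j,\gamma_j\ge0$, and shows that $w$ extends continuously to the closed chart. The finiteness of $\int dw\,d\epsilon$ gives $\lambda_j+\alpha_j>0$. For some $\beta\in\mathbb N^k$, each $y^\beta V_i$ is a finite sum $\sum_\iota A_\iota(x,y)\xi^\iota$, with coefficients analytic near the closed chart.

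We need the following independence property. For fixed $x$, such a sum vanishes identically only if all its coefficients vanish. Indeed, analytic continuation around the hyperplanes $y_j=0$ shows that the polynomial in $\xi$ vanishes on a translate of $2\pi\sqrt{-1}\,\mathbb Z^k$.

By (A.2), $y^\beta V_i=O(y^{\beta+\gamma}(1+|\xi|)^d)$. Let $y_j\to0$ with the other variables fixed. The coefficient of $y_j^s\xi_j^l$ in the expansion must vanish whenever $s<\beta_j+\gamma_j$. That coefficient is a sum of the same kind in the other variables. By independence, every $A_\iota$ is divisible by $y^{\beta+\gamma}$. Thus

$$V_i=y^\gamma P_i(x,y,\xi),\qquad|P_i|\le P_0,\qquad P_0\gtrsim1.\tag{A.3}$$

Here the $P_i$ are polynomials in $\xi$, and the inequalities hold for $y=e^{-\xi}$. The coefficients are analytic in $y$. By Taylor's formula, they and their $y$-derivatives are continuous on the closed chart.

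*4. The exponents.* Let $a$ be the least value of $(\lambda_j+\rho\gamma_j)/\alpha_j$ over all charts and all $j$ with $\alpha_j>0$. In each chart put

$$b:=\lambda+\rho\gamma-a\alpha,\qquad Z:=\{j:b_j=0\}.$$

Then every $b_j\ge0$, and $\alpha_j>0$ for $j\in Z$. The chart contributes to (A.1) the integral

$$\int_{T\le t\le T+\tau}e^{-b\cdot\xi}\,u(x,y)\,G(w,P_1/P_0,\dots,P_n/P_0)\,P_0^\rho\,dx\,d\xi.\tag{A.4}$$

Here $u$ is positive and continuous on the closed chart, and $t$ is $\alpha\cdot\xi$ plus the logarithm of a unit.

For $F\subseteq Z$, set $y_j=0$ for $j\in F$ in the coefficients of the $P_i$. The resulting polynomials are not all zero, because $P_0\gtrsim1$. Let $l_F$ be their largest total degree in the variables $\xi_F:=(\xi_j)_{j\in F}$. Define

$$\theta:=\max\left(|F|-1+\rho l_F\right),$$

over all charts and all nonempty $F\subseteq Z$. The charts for $G=1$ do not depend on $\rho$, so $a$ and $\theta$ have the stated form.

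*5. Domination.* Let $R_j$ be the operation of setting $y_j=0$ in the coefficients. Then

$$P_0=\sum_{F\subseteq Z}\ \prod_{j\in F}R_j\prod_{j\in Z\setminus F}(1-R_j)\,P_0.$$

The term indexed by $F$ has degree at most $l_F$ in $\xi_F$, and its coefficients are $O(\prod_{j\in Z\setminus F}y_j)$. For some $c>0$, the integrand in (A.4) is therefore at most $C\sum_FH_F$, where

$$H_F:=(1+|\xi_F|)^{\rho l_F}e^{-c|\xi_{F^c}|}.$$

The integral of $H_\emptyset$ over the window $T\le t\le T+\tau$ is exponentially small. For $F\ne\emptyset$ and fixed $(x,\xi_{F^c})$, the window confines $\xi_F$ to a slab of bounded width within $|\xi_F|\le CT$. So the integral of $H_F$ is $O(T^{|F|-1+\rho l_F})$.

For large $A$ and nonempty $F$, let

$$E_F(A):=\{\xi_j\ge T/A\text{ for }j\in F,\quad\xi_j\le A\text{ for }j\notin F\}.$$

The same slab estimate shows that, for large $T$, the integral of $H_F$ outside $E_F(A)$ is $O(T^\theta/A)$. Hence the part of (A.4) outside $\bigcup_FE_F(A)$ is $O(T^\theta/A)$. The sets $E_F(A)$ are disjoint when $T>A^2$.

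*6. The limit.* On $E_F(A)$ the variables $y_F$ are exponentially small in $T$. Put $\xi_F=T\sigma$. Then $T^{-l_F}P_i$ converges uniformly to a function $\overline P_i(x,\xi_{F^c},\sigma)$, which is a homogeneous polynomial of degree $l_F$ in $\sigma$.

The expression $G(w,P_1/P_0,\dots)P_0^\rho$ is homogeneous of degree $\rho$ in $(P_0,\dots,P_n)$. It extends continuously to the closed cone $|P_i|\le P_0$. The window restricts $\alpha_F\cdot\xi_F$ to an interval of length $\tau+o(1)$, located at $T+O(1)$. Therefore the integral over $E_F(A)$ is

$$\tau\,T^{|F|-1+\rho l_F}\left(C_F(A)+o(1)\right).$$

Here $C_F(A)$ is the integral of the limiting integrand over $x\in B$, over $\xi_{F^c}\le A$, and over the simplex $\{\alpha_F\cdot\sigma=1,\ \sigma\ge1/A\}$. It is independent of $\tau$ and increases with $A$. By step 5 it has a finite limit $C_F$.

By the definition of $l_F$ and the independence property, some $\overline P_i$ is not identically zero. By homogeneity it is nonzero somewhere on the open simplex. Since $\overline P_0\ge|\overline P_i|$ and $G\ge1$, we have $C_F>0$.

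Let $T\to\infty$ and then $A\to\infty$. This gives (A.1), with $C$ the sum of the $C_F$ over the charts and sets $F$ attaining $\theta$. □

## References

[Ama07] S. Amari. Integration of stochastic models by minimizing α-divergence. *Neural Computation*, 19:2780–2796, 2007.

[Aoy24] M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, 172:106132, 2024.

[AW05] M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18:924–933, 2005.

[BG22] M. Bondaschi and M. Gastpar. Alpha-NML universal predictors. arXiv:2202.12737, 2022.

[BM88] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[CB90] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory*, 36:453–471, 1990.

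[CG99] J. M. Corcuera and F. Giummolè. A generalized Bayes rule for prediction. *Scand. J. Statist.*, 26:265–279, 1999.

[CLR00] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44:884–888, 2000.

[CM13] R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. *J. Funct. Anal.*, 264:1599–1642, 2013.

[Csi84] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12:768–793, 1984.

[GHS22] I. Glazer, Y. I. Hendel, and S. Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.

[GR65] R. C. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables.* Prentice-Hall, 1965.

[GT26] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[HO97] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25:2451–2492, 1997.

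[HP83] H. G. E. Hentschel and I. Procaccia. The infinite number of generalized dimensions of fractals and strange attractors. *Physica D*, 8:435–444, 1983.

[LCS$^+$14] R. Liu, A. Chakrabarti, T. Samanta, J. K. Ghosh, and M. Ghosh. On divergence measures leading to Jeffreys and other reference priors. *Bayesian Analysis*, 9:331–370, 2014.

[LR24] S. P. Lehalleur and R. Rimányi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.

[MFFK24] Y. McLatchie, E. Fong, D. T. Frazier, and J. Knoblauch. Predictive performance of power posteriors. arXiv:2408.08806, 2024.

[Sib69] R. Sibson. Information radius. *Z. Wahrsch. verw. Gebiete*, 14:149–160, 1969.

[Wat09] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[WRV$^+$20] F. Wenzel, K. Roth, B. S. Veeling, et al. How good is the Bayes posterior in deep neural networks really? In *Proc. ICML*, 2020.

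[YAV17] S. Yagli, Y. Altuğ, and S. Verdú. Minimax Rényi redundancy. arXiv:1701.01103, 2017.

[YB07] S. Yang and J.-C. Belfiore. Diversity of MIMO multihop relay channels. Preprint, 2007.

[YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834. Springer, 2004.

[ZR95] H. Zhu and R. Rohwer. Information geometric measurements of generalisation. Technical Report NCRG/4350, Aston University, 1995.
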